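\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title[Threshold Speeds for R-Tipping in Any Dimension]{Threshold Speeds for R-Tipping of Rigidly Shifting Systems in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the scalar equation $\dot x=f(x+\lambda(t))$, Zhang found a tight threshold $m_c(L)$ for the speed of a forcing of arclength $L$ that induces tipping. We prove that a tight threshold exists in every dimension and is strictly decreasing in $L$. This holds for any compact attractor whose basin is not the whole space, provided that $f$ is $C^1$ and satisfies either a one-sided Lipschitz condition or a dissipativity condition. The scalar threshold is also continuous, and it diverges as $L$ decreases to the infimal tipping arclength. We show that both properties can fail in higher dimensions, and we determine which linearizations guarantee them. At a hyperbolic sink with Jacobian $A$, each holds for all such vector fields with that Jacobian if and only if $A+A^T$ is negative definite.
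\end{abstract}

\maketitle

A system can lose its attractor because a parameter moves too quickly, even though no bifurcation takes place \cite{AWVC,APW}. For a rigid shift $\dot x=f(x+\lambda(t))$, one may ask how quickly $\lambda$ has to move if the distance it travels is limited. Call $\|\dot\lambda\|_\infty$ the \emph{speed} of the forcing and $\|\dot\lambda\|_1$ its \emph{arclength}. Among the forcings that induce tipping, let $\mu$ be the infimum of the speeds and $L_*$ the infimum of the arclengths. For $L>L_*$ define the \emph{threshold speed}
\[
m_c(L)=\inf\{\|\dot\lambda\|_\infty:\ \lambda\text{ induces tipping and }\|\dot\lambda\|_1\le L\}.
\]
Zhang \cite[Theorem 2]{Z} treated a sink of a scalar equation with hyperbolic basin boundary, for forcings that are eventually smooth and settle exponentially. There the threshold is attained, it is continuous and strictly decreasing, it tends to $\mu$ as $L\to\infty$, and it diverges as $L$ decreases to the radius $R$ of the basin. The proof uses the state as the variable of integration, which is special to one dimension.

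We determine what becomes of this theorem in $\R^n$, under the growth hypothesis (H) of Section \ref{sec:setting}. That hypothesis is automatic for a scalar sink and for a bounded basin. Attainment, strict decrease and the limit $\mu$ hold for every compact attractor (Theorem \ref{thm:general}). Continuity and divergence hold at a sink whose Jacobian has negative definite symmetric part (Theorem \ref{thm:negative}), although the divergence occurs at $L_*$, which may be much smaller than $R$. For every other stable Jacobian, each of these two properties fails for some smooth vector field (Theorem \ref{thm:dichotomy}).

The closest earlier work is \cite{Z} together with Zhang's dissertation \cite{Zthesis}. The dissertation leaves the $n$-dimensional problem as a conjecture. It also proposes essentially the quantity $m_c$ as an integral-constrained variant of the intensity of attraction of Meyer and McGehee \cite{MM}, with that intensity as its limit for large $L$. Our point of comparison throughout is the scalar theorem as stated in \cite{Z}, rather than the wording of the conjecture. Conditions for R-tipping along a given parameter path in several dimensions appear in \cite{KJ,WXA}. Recent control-theoretic work treats intensity without an arclength constraint \cite{YW} and the prevention of tipping in the scalar saddle-node normal form \cite{BL}.

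\section{Introductory Examples}

We start with two polynomial systems for which the scalar conclusions are false. The claims about $L_*$ and $m_c$ are proved in Section \ref{sec:comoving}.

\subsection{Bounded Threshold Prototype}

\begin{example}\label{ex:plane}
On $\R^2$ put $q(y)=y_2-|y|^2$ and
\[
f(y)=(-y_2,\,y_1)-(1-4|y|^2)\,q(y)\,(-y_1,\,1-y_2).
\]
The origin is a hyperbolic sink with Jacobian $\left(\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right)$, and
\begin{equation}\label{eq:radial}
y\cdot f(y)=-(1-4|y|^2)\,q(y)^2.
\end{equation}
The circle $|y|=1/2$ is a hyperbolic repelling cycle, with multiplier $\exp(8\oint q^2\,dt)>1$. Where $q=0$ the field is a rigid rotation, so the only complete orbit in $\{q=0\}$ is the origin. By LaSalle's principle the basin is the open disc of radius $1/2$.

Here $L_*=1/2$, but $m_c(L)\le1$ for every $L>1/2$. Thus the threshold speed does not diverge.
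\end{example}

\subsection{Discontinuous Threshold Prototype}

\begin{example}\label{ex:space}
Append to Example \ref{ex:plane} the equation
\[
\dot y_3=128\,y_3\,(y_3-1/4).
\]
The basin of the origin is the product of the disc with $(-\infty,1/4)$, and all rest points and periodic orbits on its boundary are hyperbolic. Here $L_*=1/4$ and
\[
m_c(L)\ge2\quad\text{for }1/4<L<1/2,\qquad m_c(1/2)=1.
\]
The threshold jumps when the arclength becomes sufficient for a second, slower way out of the basin.
\end{example}

\section{Co-Moving Coordinates}\label{sec:comoving}

As in \cite{Z}, we put $y=x+\lambda$ and $u=\dot\lambda$, and obtain the control system
\begin{equation}\label{eq:control}
\dot y=f(y)+u(t).
\end{equation}
The speed is now $\|u\|_\infty$, and the arclength is the \emph{fuel} $\|u\|_1$. Tipping means that a solution which comes from the attractor fails to return to it. To check the examples we use two elementary facts from the next section. A solution with finite fuel that stays in a compact subset of the basin does return (Lemma \ref{lem:trap}). Also, $L_*$ is the radius of the basin in both examples, because $y\cdot f(y)\le0$ on the basin (Proposition \ref{prop:constants}).

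\subsection{Bounded Threshold Prototype}

In Example \ref{ex:plane}, consider
\begin{equation}\label{eq:arc}
y(t)=\sin t\,(\cos t,\sin t),\qquad u(t)=\cos t\,(\cos t,\sin t),\qquad 0\le t\le\pi/6,
\end{equation}
with $u=0$ at all other times. Since $q(y(t))=0$, this solves \eqref{eq:control}. It carries the origin to the cycle with fuel $1/2$ and speed $1$, which proves the claim.

Up to time translation, no other control tips with fuel at most $1/2$. Indeed, \eqref{eq:radial} gives $\frac{d}{dt}|y|\le|u|$ in the disc, and $|y|$ must come arbitrarily close to $1/2$. So equality holds almost everywhere until the cycle is reached, and no fuel is left afterwards. Equality forces $|y|$ to be nondecreasing and, while $0<|y|<1/2$, forces $q(y)=0$ and $u$ to be radial. The polar angle $\vartheta$ then satisfies $\dot\vartheta=1$ and $|y|=\sin\vartheta$, which gives \eqref{eq:arc}. In contrast with the scalar case, the optimizer is not bang-bang.

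\subsection{Discontinuous Threshold Prototype}

In Example \ref{ex:space}, tipping must occur in one of the two factors. A control of speed less than $2$ cannot carry $y_3$ past $1/8$, where the field equals $-2$, and always $y_3\ge-\|u\|_1$. So tipping in the scalar factor requires speed at least $2$. Tipping in the planar factor requires fuel at least $1/2$, and with fuel exactly $1/2$ it requires the control \eqref{eq:arc}. This gives the stated values of $m_c$.

\begin{remark}\label{rem:notattained}
The forcing given by \eqref{eq:arc} satisfies $|\dot\lambda(t)|<1=m_c(1/2)$ wherever it is differentiable. Hence the scalar assertion that $|\dot\lambda|$ must reach $m_c$ at least once also fails in general. This is why Theorem \ref{thm:general} is stated for the essential supremum.
\end{remark}

\section{Formal Setting}\label{sec:setting}

Let $f:\R^n\to\R^n$ be $C^1$, with local flow $\phi_t$. The norm $|\cdot|$ is Euclidean. Let $\cA$ be an \textbf{attractor}, meaning a nonempty compact invariant set that is asymptotically stable. Its basin $D$ is open, and $D$ and $\partial D$ are invariant under the local flow. We assume $D\ne\R^n$ and put $R=\dist(\cA,\partial D)$. We also make the following assumption.

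\medskip
\noindent\textbf{Hypothesis (H).} At least one of the following holds.
\begin{itemize}
\item[(H1)] The symmetric part of $Df$ is bounded above on $\R^n$.
\item[(H2)] There is a $C^1$ function $V:\R^n\to\R$ with bounded gradient such that $V(y)\to\infty$ as $|y|\to\infty$, and $\nabla V\cdot f\le0$ at all points of $D$ outside some bounded set.
\end{itemize}
\medskip

Condition (H1) covers globally Lipschitz fields. Condition (H2) covers every bounded basin. It also covers every scalar sink $a$, with $V=(1+|y-a|^2)^{1/2}$, and the same $V$ works in Example \ref{ex:space}.

\subsection{Tipping Pairs}

A \textbf{forcing} is a Lipschitz map $\lambda:\R\to\R^n$ of finite arclength with $\lambda(-\infty)=0$. Equivalently, its derivative is a \textbf{control}, by which we mean an element $u\in L^1\cap L^\infty(\R,\R^n)$. No smoothness or rate of decay is required. Solutions of \eqref{eq:control} are understood in the sense of Carath\'eodory, and differential inequalities are meant almost everywhere.

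\begin{definition}
A \textbf{response} to $u$ is a maximal solution $y:(-\infty,T_+)\to\R^n$ of \eqref{eq:control} with $\dist(y(t),\cA)\to0$ as $t\to-\infty$. A solution \textbf{returns} if it exists for all large $t$ and $\dist(y(t),\cA)\to0$ as $t\to\infty$. If a response $y$ does not return, then $(y,u)$ is a \textbf{tipping pair}, and we say that $u$ and $\lambda$ \textbf{induce tipping}.
\end{definition}

In the setting of \cite{Z} the response is unique, and this is the definition used there. A larger attractor has many responses. We require only one of them to tip, as in the partial tipping of \cite{AA}.

We use the converse Lyapunov theorem \cite{W,TP} in the following form. There is a smooth function $U:D\to[0,\infty)$ with compact sublevel sets such that $U^{-1}(0)=\cA$ and $\nabla U\cdot f<0$ on $D\setminus\cA$. Fix such a function and let $N=\{U\le1\}$.

\begin{lemma}\label{lem:trap}
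\begin{enumerate}
\item[(a)] If a solution of \eqref{eq:control} stays in a compact subset of $D$ for all $t\ge s$, then it returns. If it does so for all $t\le s$, then $\dist(y(t),\cA)\to0$ as $t\to-\infty$.
\item[(b)] There is $\eta>0$ with the following property. Every tipping pair has a first time $t_1$ at which $U(y(t_1))=1$, and it satisfies $\int_{-\infty}^{t_1}|u|\ge\eta$ and $\|u\|_\infty\ge\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\tfrac{d}{dt}U(y)=\nabla U\cdot f+\nabla U\cdot u .
\]
In (a), the last term is integrable on the half-line, $U(y)$ is bounded, and $\nabla U\cdot f\le0$. Hence $\nabla U\cdot f$ is integrable too, and $U(y)$ has a limit. A positive limit would keep $\nabla U\cdot f$ away from zero, so the limit is zero.

By (a), a tipping response must leave $N$, so $t_1$ exists. Let $C=\max_N|\nabla U|$. The displayed identity gives $1\le C\int_{-\infty}^{t_1}|u|$. Since $U(y)$ rises from $1/2$ to $1$, it also gives $C\|u\|_\infty\ge\min_{\{1/2\le U\le1\}}|\nabla U\cdot f|>0$.
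\end{proof}

The next lemma says that a start near the attractor is almost free.

\begin{lemma}\label{lem:restart}
There is a constant $C_0$ with the following property. Let $y$ be a forward maximal solution of \eqref{eq:control}, starting at time $s$, which does not return. Suppose that $d=\dist(y(s),\cA)\le1$. Then $y$ and $u$ can be redefined for $t<s$ to form a tipping pair such that $|u|\le C_0d$ on $[s-1,s]$, while $u=0$ and $y\in\cA$ before time $s-1$.
\end{lemma}

\begin{proof}
Let $b\in\cA$ be nearest to $y(s)$. For $t<s$ put
\[
y(t)=\phi_{t-s}(b)+(t-s+1)_+\,(y(s)-b),\qquad u=\dot y-f(y).
\]
Take $C_0-1$ to be a Lipschitz constant of $f$ on $\{\dist(\cdot,\cA)\le1\}$.
\end{proof}

\subsection{The Limiting Constants}

Let $\mathcal R_M$ be the set of points reachable from $\cA$ in finite time with $\|u\|_\infty\le M$. The \textbf{intensity of attraction} \cite{MM} is the supremum of those $M$ for which $\mathcal R_M$ lies in a compact subset of $D$.

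\begin{proposition}\label{prop:constants}
We have $0<\mu<\infty$ and $0<L_*\le R$. Moreover:
\begin{enumerate}
\item[(a)] If $\cA=\{a\}$ and $(y-a)\cdot f(y)\le0$ for $|y-a|<R$, then $L_*=R$.
\item[(b)] If $n=1$ and $\cA=\{a\}$, then $L_*=R$, and $\mu$ is the minimum, over the finite endpoints $b$ of $D$, of the maximum of $|f|$ between $a$ and $b$.
\item[(c)] If $D$ is bounded, then $\mu$ is the intensity of attraction.
\end{enumerate}
\end{proposition}

\begin{proof}
Positivity follows from Lemma \ref{lem:trap}(b). Traversing a fixed segment at constant velocity in time $h$ takes a bounded control, whose fuel is the length of the segment plus $O(h)$. Applying this to a shortest segment from $\cA$ to $\partial D$ gives $\mu<\infty$ and $L_*\le R$.

In (a), $\frac d{dt}|y-a|\le|u|$ inside the ball of radius $R$. So a response with fuel less than $R$ stays in a compact subset of $D$, and it returns.

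In (b), part (a) applies. If $M$ exceeds the stated minimum, a constant control of size $M$ reaches an endpoint in finite time. If $M$ is smaller than that minimum, then each bounded side of $D$ contains a point with $|f|>M$, which no response of speed at most $M$ can cross. Since also $|y-a|\le\|u\|_1$, such a response returns.

For (c), suppose first that $\mathcal R_M$ lies in a compact subset of $D$. Given a tipping pair of speed at most $M$, Lemma \ref{lem:restart} at a very early time would produce another that lies in $\mathcal R_M$. This contradicts Lemma \ref{lem:trap}(a). Suppose instead that $\mathcal R_M$ lies in no compact subset of $D$. As $D$ is bounded, the closure of $\mathcal R_M$ contains a point $b\in\partial D$. Steer to a point $z$ near $b$, and then follow $\phi_t(b)+(1-t)_+(z-b)$ for $t\ge0$. The last stage needs speed $O(|z-b|)$, so we obtain a tipping pair of speed at most $M$.
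\end{proof}

The constants in (b) are those of \cite{Z}. For statements related to (c), see \cite{Zthesis} and \cite[Proposition 2.11]{YW}. In higher dimensions the flow may do most of the work of escaping, so that $L_*<R$.

\begin{example}\label{ex:radius}
For $c>0$ consider
\[
\dot y_1=(1-y_1)(cy_2^2-y_1),\qquad \dot y_2=-y_2,
\]
whose Jacobian at the origin is $-I$. The line $y_1=1$ is invariant. To its left, $w=-\log(1-y_1)$ satisfies $\dot w=e^{-w}-1+cy_2^2$, and so tends to $0$. Thus $D=\{y_1<1\}$ and $R=1$, and (H2) holds with $V=(1+y_1^2+cy_2^2)^{1/2}$. Fix $\epsilon>0$. On the orbit of $(0,\epsilon)$ we have $\dot w\ge c\epsilon^2e^{-2t}-1$, so for large $c$ this orbit passes within $\epsilon$ of $\partial D$. Two fast pushes along segments then give $L_*\le2\epsilon$.
\end{example}

\section{General Attractor Version}

Following \cite{Z}, we exchange the roles of the cost and the constraint.

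\begin{problem}\label{prob:fuel}
Given $M>0$, minimize $\|u\|_1$ over all tipping pairs with $\|u\|_\infty\le M$. Write $J(M)$ for the infimum, with $J(M)=\infty$ if there is no such pair. A minimizer is an \textbf{optimal pair at level $M$}.
\end{problem}

By definition, $J$ is nonincreasing, is infinite for $M<\mu$, is finite for $M>\mu$, and tends to $L_*$ as $M\to\infty$. We have no formula for $J$, so we prove its continuity one side at a time.

\begin{lemma}\label{lem:exist}
If $M_j\to M>0$ and $J(M_j)\to\ell<\infty$, then there is a tipping pair with $\|u\|_\infty\le M$ and $\|u\|_1\le\ell$. In particular, $J$ is lower semicontinuous, and an optimal pair exists whenever $J(M)<\infty$.
\end{lemma}

\begin{proof}
Choose tipping pairs $(y_j,u_j)$ with $\|u_j\|_\infty\le M_j$ and $\|u_j\|_1\le J(M_j)+1/j$. Translate time so that $U(y_j)$ first equals $1$ at $t=0$. Along a subsequence, $y_j(0)\to z$ and $u_j\to u$ weak-$*$ in $L^\infty$. Then $\|u\|_\infty\le M$ and $\|u\|_1\le\ell$.

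Let $y$ be the maximal solution with control $u$ and $y(0)=z$. The primitives $\int_0^tu_j$ converge locally uniformly to $\int_0^tu$. By Gr\"onwall's inequality, on each compact interval in the domain of $y$ the $y_j$ are eventually defined and converge uniformly to $y$. In particular $y$ stays in $N$ for $t\le0$, so it is a response by Lemma \ref{lem:trap}(a).

Suppose that $y$ returns. Then there is $s>0$ such that, for all large $j$, the number $d_j=\dist(y_j(s),\cA)$ satisfies $d_j\le1$ and $C_0d_j\le\min\{M_j,\eta/2\}$. Apply Lemma \ref{lem:restart} to $y_j$ at time $s$. This discards fuel at least $\eta$, adds at most $\eta/2$, and respects the speed bound $M_j$. Hence $J(M_j)\le J(M_j)+1/j-\eta/2$, which is false for large $j$.
\end{proof}

For the other side we must show that any escape can be carried out slightly more slowly. We scale the control down, and correct the resulting error at the times when there is speed to spare. The fuel bound limits how long such a correction is unavailable.

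This is the only place where (H) is needed. It implies that for each $L$ there is a number $k=k(L)\ge1$ with the following property. Every response with $\|u\|_1\le L$ that stays in $\overline D$ exists for all time and satisfies
\begin{equation}\label{eq:onesided}
(y(t)-z)\cdot\bigl(f(y(t))-f(z)\bigr)\le(k-1)\,|y(t)-z|^2\quad\text{whenever }|y(t)-z|\le1.
\end{equation}
Under (H1) such an inequality holds for all pairs of points, which also excludes blow-up. Under (H2), choose $V_0>\max_{\cA}V$ so large that $\nabla V\cdot f\le0$ on $\overline D\cap\{V\ge V_0\}$. Then $V(y(t))\le V_0+L\sup|\nabla V|$. So $y$ stays in a bounded set depending only on $L$, and \eqref{eq:onesided} holds because $f$ is $C^1$.

\begin{lemma}\label{lem:slow}
Suppose that $J(M)\le L$, and let $k=k(L)$. For all $\theta<1$ sufficiently close to $1$,
\[
J(\theta M)\le J(M)+(1-\theta)\,kL\,e^{kL/M}.
\]
\end{lemma}

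\begin{proof}
Take an optimal pair $(y,u)$ at level $M$. If $y$ reaches $\partial D$, switch off $u$ from that time on. We may therefore assume that $y$ stays in $\overline D$. Put $\delta=(1-\theta)Le^{kL/M}$, and take $\theta$ so close to $1$ that $\delta<1$ and $k\delta\le\theta M$.

Fix $s\in\R$. For $t\ge s$ solve
\[
\dot z=f(z)+w,\qquad w=\theta u+k\Bigl(1-\frac{|u|}{M}\Bigr)(y-z),\qquad z(s)=y(s).
\]
As long as $d=|y-z|$ is at most $1$, inequality \eqref{eq:onesided} gives
\[
\dot d\le\Bigl(-1+\frac{k|u|}{M}\Bigr)d+(1-\theta)|u|.
\]
Since $\|u\|_1\le L$, it follows that
\[
d(t)\le(1-\theta)\,e^{kL/M}\int_s^te^{-(t-\tau)}|u(\tau)|\,d\tau .
\]
Thus $z$ exists and $d\le\delta$ for all $t\ge s$. Also $\int_s^\infty d\le\delta$, and $d(t)\to0$ as $t\to\infty$. Because $y$ does not return, neither does $z$. The new control satisfies
\[
|w|\le\theta|u|+\Bigl(1-\frac{|u|}M\Bigr)\theta M=\theta M,\qquad \int_s^\infty|w|\le J(M)+k\delta .
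\]
Apply Lemma \ref{lem:restart} to $z$ at time $s$. The speed and fuel of the added piece tend to zero as $s\to-\infty$, so $J(\theta M)\le J(M)+k\delta$.
\end{proof}

\begin{theorem}[General Attractor Version]\label{thm:general}
Let $f:\R^n\to\R^n$ be $C^1$, let $\cA$ be a compact attractor with basin $D\ne\R^n$, and assume (H). Then the following hold.
\begin{enumerate}
\item[(a)] For each $L>L_*$ we have $\mu<m_c(L)<\infty$. No forcing of arclength at most $L$ and speed less than $m_c(L)$ induces tipping. Some forcing of arclength exactly $L$ and speed exactly $m_c(L)$ does.
\item[(b)] The function $m_c$ is strictly decreasing. More precisely, for $L_*<L_1<L_2$,
\[
m_c(L_1)-m_c(L_2)\ge\frac{L_2-L_1}{\xi e^{\xi}},\qquad\text{where }\xi=\frac{k(L_2)\,L_2}{\mu}.
\]
\item[(c)] The function $m_c$ is right continuous, and $\lim_{L\to\infty}m_c(L)=\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
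If $J(\mu)$ were finite, Lemma \ref{lem:slow} would give a tipping pair of speed less than $\mu$. So $J(\mu)=\infty$, and by Lemma \ref{lem:exist}, $J(M)\to\infty$ as $M\downarrow\mu$. On $(\mu,\infty)$ the nonincreasing function $J$ is right continuous by Lemma \ref{lem:exist} and left continuous by Lemma \ref{lem:slow}. Since Problem \ref{prob:fuel} has minimizers, for every $L>L_*$ we obtain
\begin{equation}\label{eq:inverse}
m_c(L)=\min\{M:J(M)\le L\}\in(\mu,\infty),\qquad J(m_c(L))=L.
\end{equation}
An optimal pair at level $m_c(L)$ therefore has fuel exactly $L$. Its speed cannot be less than $m_c(L)$, by the definition of $m_c$. This proves (a).

On the interval $[m_c(L_2),m_c(L_1)]$ we have $J\le L_2$. Consider the continuous function $\psi(M)=J(M)+\xi e^\xi M$. By Lemma \ref{lem:slow}, each $M$ in this interval satisfies $\psi(M')\le\psi(M)$ for all $M'<M$ sufficiently close to $M$. Hence $\psi$ is nondecreasing on the interval. Comparing its values at the endpoints and using \eqref{eq:inverse} gives (b).

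If $L_j\downarrow L>L_*$, then $m_c(L_j)$ increases to some $m\le m_c(L)$. By continuity $J(m)=L$, so $m=m_c(L)$. Finally, for any $M>\mu$ we have $m_c(L)\le M$ once $L>J(M)$. This proves (c).
\end{proof}

By \eqref{eq:inverse}, the remaining two scalar properties concern intervals on which $J$ is constant. A bounded maximal interval of constancy is a jump of $m_c$, and an unbounded one makes $m_c$ bounded. The question is therefore whether extra speed always saves fuel.

\section{Negative Reactivity Version}

From now on $\cA$ is a hyperbolic sink, which we place at the origin, and $A=Df(0)$. The largest eigenvalue of $(A+A^T)/2$ is called the \textbf{reactivity} of the sink \cite{NC}. In this section we assume that it is negative. This is so whenever $A$ is normal, and in particular for scalar and gradient systems. Choose $\kappa,r>0$ such that
\begin{equation}\label{eq:contract}
(y-z)\cdot(f(y)-f(z))\le-\kappa|y-z|^2\qquad\text{for }|y|,|z|\le3r.
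\end{equation}
This ball lies in $D$, and inside it $\frac d{dt}|y|\le-\kappa|y|+|u|$. So every tipping response reaches the sphere $|y|=r$, and it needs fuel at least $r$ and speed at least $\kappa r$ to get there. In particular $\mu\ge\kappa r$.

In a contracting region the effect of a push fades with time. It therefore pays to postpone the use of fuel whenever the speed bound allows.

\begin{lemma}\label{lem:exchange}
Let $(y,u)$ be a tipping pair with $\|u\|_\infty\le M$. Let $s_0<s_1<s_2$, and suppose that $|y|\le r$ on $[s_0,s_2]$. If $0<\epsilon\le1$ and
\[
\epsilon\int_{s_0}^{s_1}|u|\le\min\Bigl\{r,\ \int_{s_1}^{s_2}(M-|u|)\Bigr\},
\]
then
\[
J(M)\le\|u\|_1-\epsilon\int_{s_0}^{s_1}\bigl(1-e^{-\kappa(s_1-t)}\bigr)|u(t)|\,dt .
\]
\end{lemma}

\begin{proof}
We build a competing response $z$, equal to $y$ until time $s_0$, and write $d=|y-z|$. On $[s_0,s_1]$ use the control $(1-\epsilon)u$. By \eqref{eq:contract}, $\dot d\le-\kappa d+\epsilon|u|$. Hence $d\le r$, so that $z$ stays where \eqref{eq:contract} applies, and
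\[
d(s_1)\le\epsilon\int_{s_0}^{s_1}e^{-\kappa(s_1-t)}|u(t)|\,dt.
\]
From time $s_1$, and as long as $d>0$, use the feedback control
\[
u+(M-|u|)\,\frac{y-z}{|y-z|},
\]
whose norm is at most $M$. Then $\dot d\le-(M-|u|)$. By hypothesis $d$ reaches zero at some time $s_3\le s_2$, and the additional fuel is at most $\int_{s_1}^{s_3}(M-|u|)\le d(s_1)$. After time $s_3$ use $u$ again, so that $z=y$. The result is a tipping pair with fuel at most $\|u\|_1-\epsilon\int_{s_0}^{s_1}|u|+d(s_1)$.
\end{proof}

\begin{lemma}\label{lem:bang}
Let $(y,u)$ be an optimal pair at level $M$, and let $t_1$ be the first time at which $|y|=r$. Then there is a finite $t_0\le t_1-r/M$ such that $u=0$ almost everywhere before $t_0$, and $|u|=M$ almost everywhere on $(t_0,t_1)$.
\end{lemma}

\begin{proof}
Let $t_0=\inf\{s:\int_{-\infty}^s|u|>0\}$, which is less than $t_1$. Given $s_1\in(t_0,t_1)$, choose a finite $s_0<s_1$ with $\int_{s_0}^{s_1}|u|>0$. If $\int_{s_1}^{t_1}(M-|u|)>0$, then Lemma \ref{lem:exchange} with $s_2=t_1$ and small $\epsilon$ contradicts optimality. Hence $|u|=M$ almost everywhere on $(t_0,t_1)$. Finally, $r\le\int_{-\infty}^{t_1}|u|=M(t_1-t_0)$, and this integral is finite.
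\end{proof}

\begin{theorem}[Negative Reactivity Version]\label{thm:negative}
In the setting of Theorem \ref{thm:general}, suppose that $\cA=\{0\}$ and that $Df(0)+Df(0)^T$ is negative definite. Let $c=\kappa r^2/16$, with $\kappa$ and $r$ as in \eqref{eq:contract}. Then for $L_*<L_1<L_2$ and $L>L_*$,
\[
0<\frac1{m_c(L_2)}-\frac1{m_c(L_1)}\le\frac{L_2-L_1}{c},\qquad m_c(L)\ge\frac{c}{L-L_*}.
\]
In particular, $m_c$ is a decreasing, locally bi-Lipschitz homeomorphism of $(L_*,\infty)$ onto $(\mu,\infty)$. Every forcing of arclength at most $L$ that induces tipping satisfies $|\dot\lambda(t)|\ge m_c(L)$ on a set of positive measure.
\end{theorem}

\begin{proof}
Let $\mu<M<M'\le2M$, and take an optimal pair at level $M$, with $t_0$ as in Lemma \ref{lem:bang}. Put $h=r/(2M)$. We apply Lemma \ref{lem:exchange} with the speed bound $M'$, the times $s_i=t_0+ih$, and $\epsilon=(M'-M)/M$. Its hypotheses hold because $|y|\le r$ and $|u|=M$ on $[s_0,s_2]$, and $\epsilon Mh=(M'-M)h\le r/2$. Since $M>\kappa r$ we have $\kappa h<1/2$, so $1-e^{-\kappa t}\ge\kappa t/2$ on $[0,h]$. Therefore
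\[
J(M)-J(M')\ge(M'-M)\int_0^h(1-e^{-\kappa t})\,dt\ge(M'-M)\frac{c}{M^2}\ge c\Bigl(\frac1M-\frac1{M'}\Bigr).
\]
By subdividing, the inequality between the outer terms extends to all $\mu<M<M'$.

Taking $M=m_c(L_2)$ and $M'=m_c(L_1)$, and using \eqref{eq:inverse}, gives the first estimate. Taking $M=m_c(L)$ and letting $M'\to\infty$ gives the second. Together with Theorem \ref{thm:general}, these prove the assertion about the homeomorphism.

The last assertion is immediate if $\|\dot\lambda\|_\infty>m_c(L)$. Otherwise \eqref{eq:inverse} shows that $\dot\lambda$ is optimal at level $m_c(L)$, and Lemma \ref{lem:bang} applies.
\end{proof}

\begin{remark}
For $n=1$, Theorems \ref{thm:general} and \ref{thm:negative} and Proposition \ref{prop:constants}(b) give the properties of the threshold proved in \cite[Theorem 2]{Z}, with the same limits. They require neither hyperbolicity of $\partial D$ nor eventual smoothness and decay of $\dot\lambda$. In that case \cite{Z} also identifies the optimizer as a linear ramp.
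\end{remark}

\section{Nonnegative Reactivity Version}

We now show that the assumption on the Jacobian in Theorem \ref{thm:negative} cannot be weakened at all. Let $A$ be a \textbf{stable} matrix, meaning that its eigenvalues have negative real parts, and suppose that $S=A+A^T$ is not negative definite. Choose a positive definite matrix $P$, with largest eigenvalue $1$, such that $PA+A^TP$ is negative definite. Put $|y|_P=(y^TPy)^{1/2}$. This function is $1$-Lipschitz. For any smooth field $g$ with $g(0)=0$ and $Dg(0)=A$, there is $\alpha>0$ such that
\begin{equation}\label{eq:lyap}
\nabla|y|_P\cdot g(y)\le-\alpha|y|_P\qquad\text{for all small }y\ne0.
\end{equation}

In Example \ref{ex:plane}, the function $|y|$ bounds from below the fuel needed to reach $y$, and a control of finite speed attains the bound. The next lemma produces the same structure for the given matrix $A$.

\begin{lemma}\label{lem:model}
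There exist a smooth vector field $g$ near $0$ with $g(0)=0$ and $Dg(0)=A$, a $1$-Lipschitz function $W:\R^n\to\R$, and smooth curves $\gamma,v$ on an interval $[0,T_0]$, $T_0>0$, with the following properties.
\begin{enumerate}
\item[(a)] $\dot\gamma=g(\gamma)+v$ and $\gamma(0)=0$. The vector $v(0)$ is a positive multiple of a unit vector $p_0$ with $p_0^TAp_0=0$.
\item[(b)] $W(0)=0$, $W\ge|\cdot|_P$, and $W(\gamma(\tau))\ge\ell(\tau):=\int_0^\tau|v|$.
\item[(c)] For every small $y\ne0$ there is a function $F\le W$, smooth near $y$, such that $F(y)=W(y)$, $|\nabla F(y)|\le1$ and $\nabla F(y)\cdot g(y)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case 1. The largest eigenvalue of $S$ is zero.}

Let $p_0\in\ker S$ be a unit vector, let $K=(A-A^T)/2$, and put
\[
\gamma(\tau)=\tau e^{\tau K}p_0,\qquad v(\tau)=e^{\tau K}p_0,\qquad W(y)=|y|.
\]
Near $\tau=0$ we may use $s=p_0\cdot\gamma(\tau)$ as a parameter and write $\gamma=s\,\zeta(s)$, where $\zeta$ is smooth and $\zeta(0)=p_0$. Define
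\[
\Pi(y)=I-\zeta(p_0\cdot y)\,p_0^T,\qquad g(y)=Ky+\tfrac12\,\Pi(y)^TS\,\Pi(y)\,y .
\]
Since $Sp_0=0$, we have $Dg(0)=K+S/2=A$. Since $\Pi(\gamma)\gamma=0$, we have $g(\gamma)=K\gamma$, which gives (a). Property (b) holds because $e^{\tau K}$ is orthogonal. Property (c) holds with $F=W$, because $y\cdot g(y)=\frac12(\Pi y)^TS(\Pi y)\le0$.

\medskip
\emph{Case 2. The matrix $S$ has a positive eigenvalue.}

\emph{Step 1: the initial direction.} We find a unit vector $p_0$ such that
\begin{equation}\label{eq:p0}
p_0^TSp_0=0,\qquad p_0^TSA^Tp_0<0,\qquad |e^{tA^T}p_0|<1\ \text{ for all }t>0.
\end{equation}
The trace of $S$ is negative, so $S$ is indefinite and $\dim\ker S\le n-2$. Let $\Phi(t,z)=e^{-tA^T}z$. Then $\Phi(\R\times\ker S)$ has measure zero. The set $\Sigma=\{z:z^TSz=0,\ Sz\ne0\}$ is a smooth hypersurface. A point $(t,z)$ is critical for $\Phi|_{\R\times\Sigma}$ exactly when $A^Tz$ is tangent to $\Sigma$, that is, when $z^TSA^Tz=0$. By Sard's theorem we can choose a regular value $w$ of $\Phi|_{\R\times\Sigma}$ with $w^TSw>0$ and $w\notin\Phi(\R\times\ker S)$.

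The function $\varphi(t)=|e^{tA^T}w|^2$ has $\varphi'(0)>0$ and tends to $0$ as $t\to\infty$. Let $t_*>0$ be the last point at which it attains its maximum over $[0,\infty)$, and let $z=e^{t_*A^T}w$. Then $z^TSz=\varphi'(t_*)=0$ and $2z^TSA^Tz=\varphi''(t_*)\le0$. By the choice of $w$, we have $z\in\Sigma$, and the last inequality is strict. So $p_0=z/|z|$ satisfies \eqref{eq:p0}.

\emph{Step 2: the curve.} Let
\[
g(y)=Ay-\tfrac12|y|^2p_0,\qquad h(y,p)=p^TDg(y)\,p=p^TAp-(p\cdot p_0)(p\cdot y).
\]
Near $(y,p)=(0,p_0)$ define
\[
\sigma(y,p)=\frac{\nabla_yh\cdot g(y)-\nabla_ph\cdot Dg(y)^Tp}{(p\cdot p_0)\,|p|^2}.
\]
Then $\sigma(0,p_0)=-p_0^TSA^Tp_0>0$. Solve
\[
\dot\gamma=g(\gamma)+\sigma(\gamma,p)\,p,\qquad\dot p=-Dg(\gamma)^Tp,\qquad(\gamma(0),p(0))=(0,p_0)
\]
on an interval $[0,T_0]$ so short that $\sigma>0$ and $p\cdot p_0>0$. The definition of $\sigma$ makes $h(\gamma,p)$ constant, hence zero. It follows that $\frac d{d\tau}|p|^2=-2h=0$, so $|p|=1$. Thus $v=\sigma p$ satisfies (a), and $\dot\ell=\sigma$.

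\emph{Step 3: the function $W$.} Choose $\delta>0$ with $p_0\cdot e^{tA^T}p_0\ge0$ for $0\le t\le\delta$. On $[\delta,\infty)$ the function $|e^{tA^T}p_0|$ decays exponentially, and by \eqref{eq:p0} its maximum is less than $1$. So for small $\epsilon>0$, the function $e^{\epsilon t}|e^{tA^T}p_0|$ is at most $1$ there and tends to $0$. Extend our curves to $\tau<0$ by
\[
\gamma(\tau)=0,\qquad\ell(\tau)=0,\qquad p(\tau)=e^{\epsilon(-\delta-\tau)_+}\,e^{-\tau A^T}p_0 .
\]
Then $|p|\le1$ on $(-\infty,T_0]$, and $p(\tau)\to0$ as $\tau\to-\infty$. Define
\begin{gather*}
G(\tau,y)=\ell(\tau)+p(\tau)\cdot(y-\gamma(\tau)),\\
W(y)=\max\Bigl\{|y|_P,\ \sup_{\tau\le T_0}G(\tau,y)\Bigr\}.
\end{gather*}
Clearly $W$ is $1$-Lipschitz, $W\ge|\cdot|_P$, and $W(\gamma(\tau))\ge\ell(\tau)$.

Let $\partial_\tau$ denote the left derivative. For $-\delta<\tau\le T_0$ we compute
\begin{equation}\label{eq:concave}
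\begin{aligned}
\partial_\tau G(\tau,y)&=-p\cdot\bigl[g(\gamma)+Dg(\gamma)(y-\gamma)\bigr]\\
&=-p\cdot g(y)-\tfrac12|y-\gamma|^2\,p\cdot p_0\ \le\ -p\cdot g(y).
\end{aligned}
\end{equation}
We have $G(\tau,0)=0$ for $\tau\le0$, and then \eqref{eq:concave} gives $G(\tau,0)\le0$ for $\tau>0$. Hence $W(0)=0$, which completes (b).

To prove (c), let $y\ne0$ be small. If $W(y)=|y|_P$, take $F=|\cdot|_P$ and use \eqref{eq:lyap}. Otherwise the supremum is positive, so it is attained at some $\tau\le T_0$, and there $\partial_\tau G(\tau,y)\ge0$. Take $F=G(\tau,\cdot)$, whose gradient is $p=p(\tau)$. If $\tau>-\delta$, then $p\cdot g(y)\le0$ by \eqref{eq:concave}. If $\tau\le-\delta$, then $0\le\partial_\tau G=-\epsilon\,p\cdot y-p\cdot Ay$ and $p\cdot y=W(y)\ge|y|_P$. Therefore
\[
p\cdot g(y)\le-\epsilon|y|_P+\tfrac12|y|^2,
\]
which is negative for small $y\neq 0$, uniformly in $\tau$.
\end{proof}

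\begin{remark}
In the language of optimal control, Step 2 is the classical computation of a singular arc by differentiating the switching function. The use of concavity in \eqref{eq:concave} to certify optimality is the idea behind Mangasarian's sufficient condition \cite{Man}.
\end{remark}

\begin{theorem}[Characterization by Reactivity]\label{thm:dichotomy}
Let $A$ be a stable real $n\times n$ matrix. Consider all $C^1$ vector fields $f$ with $f(0)=0$ and $Df(0)=A$ such that the basin of $\cA=\{0\}$ is not $\R^n$ and (H) holds. The following are equivalent.
\begin{enumerate}
\item[(a)] $A+A^T$ is negative definite.
\item[(b)] For every such $f$, $m_c(L)\to\infty$ as $L\downarrow L_*$.
\item[(c)] For every such $f$, $m_c$ is continuous on $(L_*,\infty)$.
\end{enumerate}
If (a) fails, then each of (b) and (c) fails for some compactly supported $C^\infty$ field.
\end{theorem}

\begin{proof}
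Theorem \ref{thm:negative} shows that (a) implies (b) and (c). Suppose that (a) fails, and take $g,W,\gamma,v,p_0$ from Lemma \ref{lem:model}. Fix $\rho>0$ so small that, on a neighborhood of $\{|y|_P\le\rho\}$, the field $g$ is defined and both \eqref{eq:lyap} and Lemma \ref{lem:model}(c) hold.

We have $|p_0|_P<1$. Otherwise $Pp_0=p_0$, and then $0>p_0^TPAp_0=p_0^TAp_0=0$. Fix $\theta$ with $|p_0|_P<\theta<1$. Since $\gamma(\tau)=\ell(\tau)(p_0+o(1))$ as $\tau\downarrow0$, we can choose $T\in(0,T_0]$ so small that $\gamma$ is injective on $[0,T]$ and
\[
L_0:=\ell(T)<\rho,\qquad|\gamma(\tau)|_P<\theta L_0\quad\text{for }0\le\tau\le T.
\]
Put $b=\gamma(T)$ and $M_1=\max_{[0,T]}|v|$.

Let $\rho_1\in(\theta L_0,\rho]$, to be chosen below. Take a smooth function $\chi\ge0$ on $\R^n$ whose zero set is exactly $\{b\}\cup\{|y|_P\ge\rho_1\}$, with $\chi=1$ near $0$ and $\chi\le1$ on $\gamma([0,T])$. Let $f=\chi g$, extended by zero. This field is smooth and compactly supported, so it satisfies (H1). Also $Df(0)=A$, and the zeros of $\chi$ lie outside $D$. We record two facts about $f$.

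First, \emph{there is a tipping pair with fuel $L_0$ and speed at most $M_1$.} The solution of $\dot\tau=\chi(\gamma(\tau))$, $\tau(0)=0$, increases to $T$ as $t\to\infty$. Put $y=0$ and $u=0$ for $t<0$, and
\[
y(t)=\gamma(\tau(t)),\qquad u(t)=\dot\tau(t)\,v(\tau(t))\qquad\text{for }t\ge0 .
\]
This solves \eqref{eq:control}, has the stated fuel and speed, and tends to $b\ne0$.

Second, \emph{a response with fuel less than $L_0$ returns if $\sup_t|y(t)|_P<\rho_1$.} We claim that $\frac d{dt}W(y)\le|u|$. Consider a time at which $W(y(\cdot))$ is differentiable and \eqref{eq:control} holds. If $f(y)=0$, the claim follows because $W$ is $1$-Lipschitz. Otherwise take $F$ from Lemma \ref{lem:model}(c). The function $W(y(\cdot))-F(y(\cdot))$ has a minimum at this time, so
\[
\tfrac d{dt}W(y)=\nabla F\cdot(\chi g+u)\le|u|.
\]
This proves the claim. Hence $W(y(t))\le\|u\|_1<L_0\le W(b)$ for all $t$. The response thus stays in a compact set on which $\chi\ge\chi_0>0$. By \eqref{eq:lyap}, $\frac d{dt}|y|_P\le-\alpha\chi_0|y|_P+|u|$, and so $y(t)\to0$.

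To violate (b), take $\rho_1=\rho$. A response with fuel less than $L_0$ has $|y|_P\le W(y)<L_0<\rho$, so it returns. Therefore $L_*=L_0$, and $m_c(L)\le M_1$ for every $L>L_*$.

To violate (c), take $\theta L_0<\rho_1<L_0$ and any $M_2>M_1$. The ellipsoid $E=\{|y|_P=\theta L_0\}$ is disjoint from $\gamma([0,T])$ and from the zeros of $\chi$. So we may also require that $\chi>M_2/(\alpha\theta L_0)$ on $E$. If $\|u\|_\infty\le M_2$, then $\frac d{dt}|y|_P<0$ near $E$, and no response crosses $E$. By the second fact, tipping with fuel less than $L_0$ requires speed greater than $M_2$. On the other hand, if $z$ is a unit vector with $Pz=z$, then $\rho_1z\notin D$. Hence $L_*\le R\le\rho_1<L_0$. We conclude that
\[
m_c(L)\ge M_2\quad\text{for }L_*<L<L_0,\qquad m_c(L_0)\le M_1,
\]
so $m_c$ is discontinuous at $L_0$.
\end{proof}

\begin{remark}
The fields in this proof have degenerate rest points on the basin boundary. Examples \ref{ex:plane} and \ref{ex:space} show, for particular Jacobians, that both failures also occur when the rest points and periodic orbits on the boundary are hyperbolic. We have not addressed whether either failure persists under small perturbations of $f$.
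\end{remark}

\end{document}
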